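# Agnostic Clustering at Every Outlier Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the agnostic model of Balcan, Röglin, and Teng [6], a clustering assumption holds only after an unknown $\nu$ fraction of the points has been deleted. We prove two results about this model, neither of which restricts the cluster sizes.

The first concerns the $(1+\alpha,\epsilon)$-property for $k$-median, with $\epsilon\le\alpha\le1$, and allows every $\nu<1$. Put $\tau=\epsilon/\alpha$ and $\Lambda=\ln(3+\frac{\nu}{(1-\nu)\tau})$. We efficiently compute a short list of partitions, possibly with more than $k$ parts, one of which misclassifies an $O(\tau\Lambda)$ fraction of the inliers. In Euclidean space the fraction is $O(\tau\sqrt\Lambda)$. When $1/\tau$ and $\Lambda$ exceed an absolute constant, both bounds (capped at 1) are optimal up to constant factors for lists of length subexponential in $k$.

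The second concerns any property that is preserved under deleting points, can be tested efficiently on three points, and admits an accurate hierarchy when there are no outliers. A randomized polynomial-time algorithm, given neither $k$ nor $\nu$, builds one hierarchy with error $O(\nu)$ for all clusterings that have the property after a $\nu$ fraction of the points is deleted.

## 1 Introduction

A clustering algorithm can recover an unknown target only if the target is related to the data. Balcan, Blum, and Gupta [3] studied one such relation, the $(1+\alpha,\epsilon)$-property, which says that every $(1+\alpha)$-approximation to the $k$-median objective is $\epsilon$-close to the target. They showed that error $O(\epsilon+\epsilon/\alpha)$ is then achievable in polynomial time.

Balcan, Röglin, and Teng [6] required the property only after the deletion of $\nu n$ arbitrary points. Different deletions can favor different targets, so they asked for a short list of clusterings. With $b=\nu+(6+10/\alpha)\epsilon$, they gave efficient algorithms when all or most points lie in clusters of size $\Omega(bn)$. For arbitrary sizes they proved that a short list with error $O(\sqrt{b\log(k/b)})$ exists.

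This suggests two basic questions. How much can outliers harm the classification of the inliers, especially when they outnumber them? And does tolerating outliers require a new algorithm for each property?

**Perspective:** The first question is the clustering counterpart of list-decodable learning [10]. For the second, general reductions from agnostic to realizable supervised learning are known [16], but they do not preserve running time. We obtain an efficient reduction in the tree model of Balcan, Blum, and Vempala [4], where the output is a hierarchy and the target should be close to one of its prunings.

**Our results:** Section 3 answers the first question for $k$-median with $\epsilon\le\alpha\le 1$. We measure error on the inliers and allow additional clusters, since outliers may form clusters of their own. The error then grows only logarithmically with the number of outliers (Theorem 5). A small constant error remains achievable with $e^{\Omega(\alpha/\epsilon)}$ outliers per inlier, and with $e^{\Omega(\alpha^2/\epsilon^2)}$ in Euclidean space. For small $\tau$ and large $\Lambda$, improving our error by more than a constant factor requires lists exponential in $k$ (Theorem 6).

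Section 4 answers the second question for hereditary properties, those preserved under deleting points. Our polynomial-time algorithm sees only comparisons of the form "$x$ and $y$ belong together rather than with $z$". In the tree it builds, each outlier costs at most a constant number of misclassified points, simultaneously for all consistent clusterings (Theorem 10). The constant is absolute but very large.

One example is $\nu$-strict separation, where each inlier is more similar to the inliers of its own cluster than to all other inliers. The algorithms of [4] and of Balcan, Liang, and Gupta [5] achieve error $\nu$ under this property, but take $\nu$ as input and need every cluster to have size at least $5\nu n$ and more than $6\nu n$, respectively. We achieve $O(\nu)$ with neither requirement, even for asymmetric similarities.

**Related work and techniques:** Awasthi et al. [2] handle a constant fraction of outliers under a different assumption. They require stability of the $k$-median objective *with* outliers, which essentially determines the outlier set, and they require large clusters. Cohen-Addad et al. [11] fit a hierarchy to an explicitly given sequence of partitions, with total error within a constant factor of optimal. Our clusterings are implicit and may be exponentially many, and each gets its own guarantee.

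Section 3 uses the ball carving of Calinescu, Karloff, and Rabani [8] with the analysis of Fakcharoenphol, Rao, and Talwar [12], and the Euclidean partitions of [9, 1]. Expanders and cubes are standard obstructions to such partitions; see [7, 9] for lower bounds of this kind. Section 4 uses maximal lotteries [13], and is in the spirit of the median tests of [5] and of majority-rule consensus [17]. Its main new ingredient is the merge rule of Lemma 15.

## 2 The Model

Let $S$ be a set of $n\ge2$ points. A *clustering* of $S'\subseteq S$ is a partition of $S'$, and a *$k$-clustering* has at most $k$ parts. A *tree* on $S$ is a rooted tree with leaf set $S$. We identify each node with the set of leaves below it.

**Definition 1.** *Let $\mathcal C=\{C_i\}$ be a clustering of $S'$, and let $\mathcal H$ be a partition of $S$ or a tree on $S$. The number of misclassified points is*
$$\operatorname{err}(\mathcal H,\mathcal C)=|S'|-\max\sum_i|C_i\cap H_i|,$$
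*where the maximum is over pairwise disjoint sets $H_i$, each empty or a member of $\mathcal H$.*

Given a metric $d$, the $k$-median cost of $\mathcal C$ is $\sum_i\min_{c\in C_i}\sum_{x\in C_i}d(x,c)$.

**Definition 2 ([3, 6]).** *A $k$-clustering $\mathcal C$ of $S'\subseteq S$ is a $(\nu,1+\alpha,\epsilon)$-target if $|S'|\ge(1-\nu)n$ and every $k$-clustering $\mathcal C'$ of $S'$ whose cost is at most $1+\alpha$ times the optimum for $S'$ satisfies $\operatorname{err}(\mathcal C',\mathcal C)\le\epsilon|S'|$.*

The next two definitions involve no metric.

**Definition 3.** *A comparison system on $S$ contains, for any three distinct points, at most one of the statements $xy|z$, $xz|y$, $yz|x$, where $xy|z$ and $yx|z$ are the same statement. A clustering of $S$ is consistent outside $B\subseteq S$ if $xy|z$ holds for all distinct $x,y,z\notin B$ such that $x,y$ share a cluster that does not contain $z$.*

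**Definition 4.** *A property assigns to each $S'\subseteq S$ a family $\mathcal P(S')$ of clusterings of $S'$. It is hereditary if, for all $S''\subseteq S'$, restricting a member of $\mathcal P(S')$ to $S''$ gives a member of $\mathcal P(S'')$.*

## 3 k-Median based Clustering: Any Fraction of Outliers

Throughout this section $0<\epsilon\le\alpha\le1$ and $0\le\nu<1$. We write
$$\tau=\epsilon/\alpha,\qquad \mu=1-\nu,\qquad \rho=\nu/\mu,\qquad \Lambda=\ln(3+\rho/\tau).$$
A list of partitions of $S$ has *inlier error* $\gamma$ if, for every $(\nu,1+\alpha,\epsilon)$-target $\mathcal C$ on any set $S'$, some $\Pi$ in the list has $\operatorname{err}(\Pi,\mathcal C)\le\gamma|S'|$.

**Theorem 5.** *Given $(S,d)$, $k$, $\tau$, and $\nu$, we can compute in time $\operatorname{poly}(n,k/(\tau\mu))$ a list of $\operatorname{poly}(k/(\tau\mu))$ partitions, each with at most $k/(\tau\mu)+1$ parts, that has inlier error $O(\tau\Lambda)$ with probability at least $9/10$. If $S$ is given in a Euclidean space of any dimension, the inlier error is $O(\tau\sqrt\Lambda)$.*

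**Theorem 6.** *There is an absolute constant $c>0$ for which the following holds. Suppose $\tau\le c$ and $\rho\ge\tau/c$, and let $\gamma=c\min\{1,\tau\Lambda\}$. There are instances with arbitrarily large $k$ on which every list with inlier error $\gamma$ has length $e^{\Omega(\gamma k)}$, however many parts its partitions have. The same holds for Euclidean instances with $\gamma=c\min\{1,\tau\sqrt\Lambda\}$.*

### 3.1 Key Properties of a Target

Fix a target $\mathcal C$ on a set $S'$ of size $n'$, and fix an optimal clustering of $S'$ with centers $c_i$. Let $w(x)$ and $w_2(x)$ be the distances from $x$ to its nearest and second nearest centers. Let $\bar w$ be the average of $w$ over $S'$.

**Lemma 7 ([3]; see [6, Lemma 5(a)]).** *Fewer than $6\epsilon n'$ points of $S'$ have $w_2(x)-w(x)<\bar w/(2\tau)$.*

Remove from $S'$ these points and those on which the optimal clustering disagrees with $\mathcal C$. Call the remainder $G$, and let $G_i=G\cap C_i$, ignoring empty sets. Then
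$$|S'\setminus G|\le7\tau n',\qquad e^{-\Lambda}|S\setminus G|\le e^{-\Lambda}(\rho+7\tau)n'\le3\tau n'. \tag{1}$$

Let $d_{\min}$ be the least positive distance in $S$, and put $\Delta=\max\{\bar w/(2\tau),d_{\min}\}$. Distinct sets $G_i$ are at distance at least $\Delta$. Indeed, for $x\in G_i$ and $y\in G_j$, both $d(x,c_j)-d(x,c_i)$ and $d(y,c_i)-d(y,c_j)$ are at least $\bar w/(2\tau)$, and their sum is at most $2d(x,y)$.

Give each ordered pair in $G_i\times G_i$ the *weight* $1/|G_i|$, and give all other pairs weight zero. Put $\theta=(\tau\mu)^2/k$. A set of at most $\theta n^2$ pairs, of which $p_i$ lie in $G_i\times G_i$, has weight
$$\sum_i p_i/|G_i|\le\sum_i\sqrt{p_i}\le\sqrt{k\theta}\,n\le\tau n'. \tag{2}$$

We next define a set $\mathcal R$ of scales that does not depend on the target. Sort the distances of all $n^2$ ordered pairs. Mark the first entry, which is zero, and every $\lceil\theta n^2\rceil$-th entry after it. Let $\mathcal R$ consist of $d_{\min}/10$ and all powers of two in $[r,2r/\tau]$ for marked values $r>0$. Then $|\mathcal R|=O(\theta^{-1}\log(2/\tau))$. For $x\in G_i$ define
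$$\sigma_R(x)=\frac1{|G_i|}\sum_{y\in G_i}\min\{1,8d(x,y)/R\}.$$

**Lemma 8.** *Some $R\in\mathcal R$ satisfies $4R<\Delta$ and $\sum_{x\in G}\sigma_R(x)\le330\tau n'$.*

*Proof.* Let $R_0$ be the power of two in $[\Delta/10,\Delta/5)$. Since $d(x,y)\le w(x)+w(y)$ within each $G_i$, we have $\sum\sigma_{R_0}\le16\bar wn'/R_0\le320\tau n'$.

Let $r$ be the largest marked value that is at most $R_0$. If $R_0\le2r/\tau$, then $R_0\in\mathcal R$ and we are done. Otherwise some $R\in\mathcal R$ satisfies $r/\tau\le R\le R_0$; for $r=0$, take $R=d_{\min}/10$.

Pairs at distance at most $r$ contribute at most $8\tau n'$ to $\sum\sigma_R$. At most $\theta n^2$ pairs have distance in $(r,R_0]$, and by (2) they contribute at most $\tau n'$. All other pairs contribute what they contribute to $\sum\sigma_{R_0}$. □

### 3.2 The Algorithm

To *carve* a set $V$ at scale $R$, choose $r$ uniformly in $[R/2,R]$ and order $V$ uniformly at random. Assign each point to the first point within distance $r$ of it. The resulting parts have diameter at most $2R$. Let $V(x,r)$ denote the number of points of $V$ within distance $r$ of $x$.

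**Lemma 9 ([8, 12]).** *If $x,y\in V$ and $d(x,y)\le R/8$, then carving separates $x$ and $y$ with probability at most $\frac{2d(x,y)}R\ln\frac{V(x,2R)}{V(x,R/4)}$.*

*Proof.* Number the points of $V$ by increasing distance to $\{x,y\}$. If $x$ and $y$ are separated, the first point that captures either of them captures exactly one. For point $j$ to do so, $r$ must lie between its distances to $x$ and $y$, and it must precede points $1,\dots,j-1$ in the random order. This has probability at most $2d(x,y)/(Rj)$. Its distance to $\{x,y\}$ must also lie in $[3R/8,R]$, so $V(x,R/4)<j\le V(x,2R)$. Summing over $j$ gives the bound. □

In Euclidean space we first divide $S$ into *buckets*. By [9], a finite subset of $\mathbb R^t$ has an efficiently samplable random partition into parts of diameter at most $R/8$ that separates any $u,v$ with probability $O(\sqrt t\,\|u-v\|/R)$. Apply this to the image of $S$ under a Gaussian linear map $g$ into dimension $t=\lceil4\Lambda\rceil$, normalized so that $\mathbb E\|gv\|^2=\|v\|^2$. The chi-squared tail bound gives $\Pr[\|gv\|\le\|v\|/2]\le e^{-t/4}$ for $v\ne0$. Hence, for some $a=O(\sqrt\Lambda)$:

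- any $x,y$ fall in different buckets with probability at most $a\,d(x,y)/R$;
- if $d(x,y)>R/4$, they share a bucket with probability at most $e^{-\Lambda}$.

> **Algorithm 1** k-median with any fraction of outliers
>
> **Input:** $(S,d)$, $k$, $\tau$, $\nu$.
>
> **Step 1** For each $R\in\mathcal R$, draw $\lceil\tau^{-2}\ln(10|\mathcal R|/\theta)\rceil$ independent partitions by carving $S$ at scale $R$. In the Euclidean case, obtain each partition by forming buckets and carving every bucket separately.
>
> **Step 2** In each partition, unite all parts with fewer than $\tau\mu n/k$ points.
>
> **Output:** The list of all resulting partitions.

*Proof of Theorem 5.* The bounds on the time, the list length, and the number of parts are immediate.

Call a pair *exceptional* at scale $R$ if the fraction of partitions from Step 1 that separate it exceeds its separation probability by more than $\tau$. By Hoeffding's inequality, a given pair is exceptional with probability at most $\theta/(10|\mathcal R|)$. By Markov's inequality, with probability at least $9/10$ no scale has more than $\theta n^2$ exceptional pairs. This event does not depend on the target, and we assume that it occurs.

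Fix a target, take $R$ from Lemma 8, and write $\sigma=\sigma_R$. Let $W$ be the expected weight of the pairs separated by one random partition at this scale. Let $N_i$ count the points of $S\setminus G$ within distance $2R$ of $G_i$. Since $4R<\Delta$, we have $\sum_iN_i\le|S\setminus G|$, and at most $|G_i|+N_i$ points lie within $2R$ of any $x\in G_i$. We bound the contribution to $W$ of the pairs whose first point is $x$.

*General metrics.* If $\sigma(x)>1/2$, the contribution is at most $1\le2\sigma(x)$. Otherwise at least half of $G_i$ lies within $R/8$ of $x$. By Lemma 9, in both cases the contribution is at most
$$\sigma(x)\Big(2+\ln\Big(1+\frac{N_i}{|G_i|}\Big)\Big)\le(2+\Lambda)\sigma(x)+e^{-\Lambda}\frac{N_i}{|G_i|}.$$
Here we used $\ln(1+u)\le\Lambda+e^{-\Lambda}u$ and $\sigma\le1$. Lemma 8 and (1) now give $W=O(\tau\Lambda n')$.

*Euclidean metrics.* Let $\beta$ be the fraction of $G_i$ that is farther than $R/8$ from $x$ or lies in another bucket. Let $U$ count the points of $x$'s bucket whose distance from $x$ is in $(R/4,2R]$. Then
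$$\mathbb E\beta\le(1+a)\sigma(x),\qquad \mathbb EU\le e^{-\Lambda}(|G_i|+N_i).$$
Condition on the buckets. If $\beta>1/2$, the contribution is at most $2\beta$. Otherwise Lemma 9 bounds it by $\beta+\sigma(x)\ln(1+2U/|G_i|)$. So it is always at most $2\beta+2\sigma(x)U/|G_i|$. Taking expectations and summing over $x$ gives $W=O(\tau\sqrt\Lambda\,n')$.

By (2), some partition drawn at scale $R$ separates weight at most $W+2\tau n'$. Each of its parts meets at most one $G_i$. Match $G_i$ to the part that contains the most of its points. The number of points of $G_i$ outside that part is at most the separated weight in $G_i\times G_i$. The points of $S'\setminus G$ add at most $7\tau n'$ errors, and Step 2 adds at most $k\cdot\tau\mu n/k\le\tau n'$. □

### 3.3 The Lower Bound

*Proof of Theorem 6.* For an integer $z\ge4$ we use a regular graph on $N$ vertices. It carries a metric in which edges have length 1 and distinct vertices are at distance at least 1. For some integer $\ell\ge2$ and an absolute constant $h>0$, it has two properties:

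1. For every set $U$ of at most $N/\ell$ vertices, at least an $h$ fraction of the directed edges starting in $U$ leave $U$.
2. With probability at least $1/2$, $q=\lceil8\ell/h\rceil$ independent uniformly random edges are at pairwise distance at least $z$.

For general metrics, take a 3-regular expander [15] with its path metric and $\ell=2$. Two random edges are closer than $z$ with probability at most $4\cdot3^z/N$, so some $N=2^{O(z)}$ suffices.

For Euclidean metrics, take the cube $\{0,1\}^t$ with $t=100z^2$ and $\ell=2^{z^2}$. At least $|U|(t-\log_2|U|)$ edges leave any set $U$ [14], which gives the first property with $h=1/100$. Two random vertices differ in fewer than $t/4$ coordinates with probability at most $e^{-t/8}$. The second property follows because $2q^2e^{-t/8}\le1/2$.

Let $z\le1/\tau$ be the largest integer with $zN\le\rho/\tau$. For small $c$ we have $z\ge4$. Moreover, $z=\Omega(\min\{1/\tau,\Lambda\})$ for the expander and $z=\Omega(\min\{1/\tau,\sqrt\Lambda\})$ for the cube.

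*The instance.* For any $m\ge1$ put $s=qm$, $n'=\lceil4s/(\tau z)\rceil$, and $k=n'-s$. Let $S$ consist of $m$ copies of the graph and $n'-2s$ isolated points, with all these pieces at mutual distance at least $z$.

In each copy choose $q$ random directed edges, conditioned on their being at pairwise distance at least $z$. Let $S'$ consist of their endpoints and the isolated points. Let $\mathcal C$ have one cluster for each chosen edge and each isolated point.

*Every such $\mathcal C$ is a target.* There are at most $mN\le sN\le\rho n'$ outliers, so $n'\ge\mu n$. The cost of $\mathcal C$ is $s$. Consider a $k$-clustering of $S'$ with cost at most $(1+\alpha)s$, in which $f$ points are assigned to centers outside their own target clusters. At least $s$ points are not centers, so the cost is at least $s+(z-1)f$. Thus $f\le\alpha s/(z-1)$.

At most $f$ target clusters contain no center, and hence at most $f$ contain two. Matching each target cluster to one of its centers, if it has one, gives at most $2f\le4\alpha s/z\le\epsilon n'$ errors.

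*Each partition fits few targets.* Fix a partition $\Pi$ of $S$. Call a part *large in a copy* if it contains more than $N/\ell$ vertices of that copy. Call a directed edge *spoiled* if $\Pi$ separates its endpoints or if it starts in a part that is large in its copy. By the first property, a random edge is spoiled with probability at least $h$.

Without the conditioning, Chernoff's bound shows that fewer than $hs/2$ chosen edges are spoiled with probability at most $e^{-hs/8}$. The conditioning multiplies this by at most $2^m\le e^{hs/16}$.

At most $\ell$ parts are large in a copy, and each is matched to at most one cluster. So all but $\ell m\le hs/8$ of the spoiled chosen edges have a misclassified endpoint. Therefore
$$\Pr[\operatorname{err}(\Pi,\mathcal C)\le hs/4]\le e^{-hs/16}.$$
A list with inlier error $hs/(4n')$ thus has length at least $e^{hs/16}$. Since $s\ge\tau zn'/5\ge\tau zk/5$, the theorem follows. □

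## 4 Hereditary Properties: An Efficient Agnostic Algorithm

We now drop the metric and the objective function. In this section clusterings cover all of $S$, so misclassified outliers also count as errors.

**Theorem 10.** *There are an absolute constant $K$ and a randomized polynomial-time algorithm whose only input is a comparison system on $S$. With probability at least $9/10$, it outputs a tree $T$ such that $\operatorname{err}(T,\mathcal C)\le K|B|$ for every $B\subseteq S$ and every clustering $\mathcal C$ that is consistent outside $B$.*

**Corollary 11.** *Let $\mathcal P$ be hereditary and decidable in polynomial time on three-point sets. Suppose that every nonempty $S'\subseteq S$ has a tree with $\operatorname{err}<|S'|/3$ for all members of $\mathcal P(S')$. Then in randomized polynomial time we can find a tree that, with probability at least $9/10$, has $\operatorname{err}\le K|B|$ for every $B$ and every clustering whose restriction to $S\setminus B$ is in $\mathcal P(S\setminus B)$.*

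*Proof.* Declare $xy|z$ when $\{\{x,y\},\{z\}\}\in\mathcal P(\{x,y,z\})$. On three points the assumed tree makes no errors, and it has at most one two-point node. So this defines a comparison system. By heredity, the clusterings in question are consistent outside $B$. □

Strict separation is hereditary, and on three points it allows at most one two-cluster partition. Hence Theorem 10 applies to it for any similarity function.

**Main Ideas of the Construction:** We merge blocks bottom-up and count the merges that harm an unfinished cluster. A linear program chooses each merge at random so that any expected harm is paid for by mixing blocks with different outlier densities. The total amount of such mixing is $O(|B|)$. This gives a random tree that is accurate in expectation for each clustering. We then combine $O(\log n)$ such trees into one that is accurate for all of them.

### 4.1 Harmful Merges

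Fix a clustering $\mathcal C$ and a set $B$. For a given cluster, let $C$ be its set of points outside $B$, and let $O=S\setminus(C\cup B)$. Write $c(Y)$, $o(Y)$, and $b(Y)$ for the fractions of a set $Y$ that lie in $C$, $O$, and $B$. With $\delta=1/50$, we call $Y$

- *dense* if $b(Y)\ge\delta/2$, and *corrupt* if $b(Y)\ge\delta$;
- *inside* if it is not corrupt and $c(Y)>2o(Y)$;
- *outside* if it is not corrupt and $c(Y)\le2o(Y)$;
- *pure* if $c(Y)>1-\delta$.

An inside set has $c(Y)>1/2$, and an outside set has $o(Y)>14\delta$.

Consider any process that builds a tree $T$ from singletons by merging two blocks at a time. The cluster $C$ is *open* until the first moment at which fewer than two blocks are pure for it. A merge of $A$ and $Y$ is *harmful for $C$* if $C$ is open, neither block is dense, and one block is inside while the other is outside. The *size* of the merge is $m(A,Y)=\min\{|A|,|Y|\}$. Let $H$ be the total size of the harmful merges, summed over all clusters.

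**Lemma 12.** $\operatorname{err}(T,\mathcal C)\le25600|B|+102H$.

*Proof.* Let $D$ be the union of the dense nodes of $T$. Then $B\subseteq D$. The maximal dense nodes are disjoint, so $|D|\le100|B|$.

Put $h_C(Y)=|Y\cap C|-2|Y\cap O|$ and
$$\psi_C(Y)=\min\{|Y\cap C|,\,2|Y\cap O|\}=|Y\cap C|-\max\{h_C(Y),0\}.$$
The sum of $\psi_C$ over the current blocks starts at zero and never decreases. A merge increases it only if $h_C$ has opposite signs on the two blocks, and then by at most $2m(A,Y)$. Each block has $h_C>0$ for at most one cluster.

Let $L_C$ be the value of this sum when $C$ ceases to be open. We bound $\sum_CL_C$ by distinguishing three kinds of merges.

- Merges within a maximal dense node $M$ contribute at most $\sum_C\psi_C(M)\le|M|$.
- The merge of such an $M$ with its sibling affects at most two clusters, and contributes at most $4|M|$.
- Every other merge involves no dense block, so it contributes to $L_C$ only if it is harmful for $C$.

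Hence $\sum_CL_C\le5|D|+2H$.

When $C$ ceases to be open, let $v_C$ be its pure block, or the empty set if it has none. Each point of $C\setminus(v_C\cup D)$ then lies in a block $Y$ that is neither pure nor dense. Such a block has $o(Y)\ge\delta/2$, so $\psi_C(Y)\ge\delta|Y\cap C|$. Thus $|C\setminus(v_C\cup D)|\le50L_C$.

To obtain disjoint nodes, discard every $v_C$ that is contained in another one. A retained node $v_{C'}$ contains at most $\psi_{C'}(v_{C'})\le L_{C'}$ points outside $C'\cup B$, so discarding loses at most $\sum_CL_C$ further points. Altogether $\operatorname{err}(T,\mathcal C)\le|D|+51(5|D|+2H)$. □

### 4.2 Choosing a Merge

Fix the current partition, which has at least two blocks. A *labeling* is a partition $S=C\cup O\cup B$ such that $xy|z$ for all distinct $x,y\in C$ and all $z\in O$, and such that at least two blocks are pure. Every open cluster of a consistent clustering gives a labeling. We construct one distribution on merges that is good for all labelings.

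For a block $A$ and distinct points $y,z\notin A$, say that $y$ *beats* $z$ at $A$ if $xy|z$ for more than half of the points $x\in A$. Two points cannot beat each other. For distinct blocks $A,Y,Z$, write $Y\succ_A^{s,t}Z$ if at least $t|Z|$ points of $Z$ are each beaten at $A$ by more than $(1-s/2)|Y|$ points of $Y$.

**Lemma 13.** *Let $s,t>0$.*

*(a) The relations $Y\succ_A^{s,t}Z$ and $Z\succ_A^{t,s}Y$ cannot both hold.*

*(b) If in some labeling $A$ is inside, $c(Y)>1-s/2$, and $o(Z)\ge t$, then $Y\succ_A^{s,t}Z$.*

*Proof.* For (a), let $Z_0$ and $Y_0$ be the two sets of beaten points, so that $|Z_0|\ge t|Z|$ and $|Y_0|\ge s|Y|$. Each point of $Z_0$ is beaten by more than half of $Y_0$, and each point of $Y_0$ by more than half of $Z_0$. Then some two points beat each other, a contradiction.

For (b), most of $A$ lies in $C$. So every point of $Y\cap C$ beats every point of $Z\cap O$. □

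**Lemma 14.** *For each block $A$ we can compute in polynomial time a distribution $p_A$ on the other blocks such that, in every labeling in which $A$ is inside,*
$$p_A\{Y:o(Y)\ge6\delta\}\le2\,p_A\{Y:Y\text{ is corrupt}\}.$$

*Proof.* We define a Markov chain on the blocks other than $A$. For a state $Z$, let $\mathcal D(Z)=\{Y:Y\succ_A^{2\delta,6\delta}Z\}$. If this set is empty, the chain stays at $Z$.

Otherwise consider the symmetric zero-sum game on $\mathcal D(Z)$ in which $Y$ wins against $Y'$ when $Y\succ_A^{2\delta,2\delta}Y'$. Its value is zero. So against an optimal mixed strategy, every member of $\mathcal D(Z)$ wins with probability at most $1/2$. The chain draws its next state from this strategy. Let $p_A$ be a stationary distribution.

Fix a labeling in which $A$ is inside. Let $P\ne A$ be a pure block, and let $\mathcal L=\{Y\ne A:o(Y)\ge2\delta\}$.

If $o(Z)\ge6\delta$, then Lemma 13(b) shows that $P\in\mathcal D(Z)$ and that $P$ wins against every member of $\mathcal L$. From such a $Z$, the chain therefore leaves $\mathcal L$ with probability at least $1/2$.

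If $Z\notin\mathcal L$ is not corrupt, then $c(Z)>1-3\delta$, so $Z\succ_A^{6\delta,2\delta}Y$ for every $Y\in\mathcal L$. By Lemma 13(a), the chain cannot enter $\mathcal L$ from $Z$.

The stationary flows into and out of $\mathcal L$ are equal, and the lemma follows. □

Given a labeling, let $F(Y)=1-b(Y)/\delta$ if $Y$ is inside, and $F(Y)=0$ otherwise. For distinct blocks define
$$\begin{aligned}
I(A,Y)&=F(Y)^2\cdot\mathbf 1[A\text{ is outside}],\\
X(A,Y)&=F(A)^2\cdot\mathbf 1[o(Y)\ge6\delta],\\
Q(A,Y)&=(F(A)-F(Y))^2\cdot\mathbf 1[\text{neither block is outside}].
\end{aligned}$$
In moving from $A$ to $Y$, the quantity $I$ records entering the cluster, $X$ records leaving it, and $Q$ records a change in outlier density.

**Lemma 15.** *We can compute in polynomial time a distribution $q$ on ordered pairs of distinct blocks such that every labeling satisfies*
$$\mathbb E_q[I(A,Y)+I(Y,A)]\le72^2\;\mathbb E_q[Q(A,Y)].$$

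*Proof.* We list polynomially many linear inequalities that all labelings satisfy. We then show that every nonnegative solution of them has a suitable pair, and apply linear programming duality.

*The inequalities.* The function $Q$ is symmetric. For distinct blocks,
$$I(Y,A)\le X(A,Y), \tag{3}$$
$$I(Z,A)\le I(Y,A)+2Q(A,Y)+2I(Z,Y), \tag{4}$$
$$X(A,Z)\le I(Y,A)+2Q(A,Y)+2X(Y,Z), \tag{5}$$
$$\textstyle\sum_Yp_A(Y)X(A,Y)\le2\sum_Yp_A(Y)Q(A,Y). \tag{6}$$
Inequality (3) holds because outside blocks have $o>6\delta$. Inequalities (4) and (5) follow from $F(A)^2\le I(Y,A)+2Q(A,Y)+2F(Y)^2$. This is immediate if $A$ or $Y$ is outside, and otherwise it is the inequality $u^2\le2(u-v)^2+2v^2$. Inequality (6) is trivial unless $A$ is inside. In that case it follows from Lemma 14, since $Q(A,Y)=F(A)^2$ for corrupt $Y$.

Write $\succ_Y$ for $\succ_Y^{14\delta,14\delta}$, a relation the algorithm can evaluate. For distinct blocks we also have
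$$I(A',Y)\le X(Y,Z)+Q(Y,Z)\qquad\text{if }Z\not\succ_YA', \tag{7}$$
$$I(Z,A)\le X(A,A')+Q(A,A')+X(A,Y)+Q(A,Y)\qquad\text{if }Z\succ_YA'. \tag{8}$$
To see this, call a block *near* if it is not corrupt and has $o<6\delta$. A near block is inside and has $c>1-7\delta$. If $V$ is not near, then $X(U,V)+Q(U,V)\ge F(U)^2$ for every other block $U$.

If the left side of (7) is positive, then $Y$ is inside and $A'$ is outside. By Lemma 13(b), $Z$ is not near, which gives (7). If the left side of (8) is positive, then $Z$ is outside. Were both $A'$ and $Y$ near, we would have $A'\succ_YZ$, contrary to Lemma 13(a). This gives (8).

*A suitable pair exists.* Now let $I,X,Q$ be arbitrary nonnegative functions that satisfy (3)–(8), with $Q$ symmetric. Put $W=I+X$ and $g=1/72$. We claim that some pair has $g^2W\le Q$. Suppose instead that $Q<g^2W$ for every pair. In particular, $W$ is always positive.

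By (6), each block $A$ has a successor $Y$ with $X(A,Y)\le2Q(A,Y)$. Following successors gives a cycle of $r\ge2$ distinct blocks $A_i$, indexed modulo $r$. We write $X(i,j)$ for $X(A_i,A_j)$, and likewise for the other functions. Thus
$$X(i,i+1)\le2g^2\,W(i,i+1). \tag{9}$$

An *arc* is a pair $(i,j)$ with $0<j-i<r$. Call it *good* if $X(i,j)\le gW(i,j)$. Arcs of length one are good. The arcs $(0,1)$ and $(1,r)$ cannot both be good, because (3) gives $X(0,1)+X(1,0)\ge\frac12(W(0,1)+W(1,0))$.

Take a shortest arc that is not good, and renumber it as $(0,j)$, where $j\ge2$. Let $M$ be the maximum of $W$ over its proper subarcs. Every proper subarc $(a,b)$ is good, so
$$I(b,a)\le X(a,b)\le gM\qquad\text{and}\qquad Q(a,b)\le g^2M.$$

We first bound $M$. For $0<a<j$, inequality (4) gives
$$I(a,j)\le I(0,j)+2Q(0,j)+2I(a,0)\le(1+2g^2)W(0,j)+2gM.$$
The final bound also holds for $a=0$. For $0\le a<b<j$, inequality (4) gives $I(a,b)\le I(j,b)+2Q(b,j)+2I(a,j)$. Hence $M\le2(1+2g^2)W(0,j)+(6g+2g^2)M$, and so
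$$M\le3W(0,j). \tag{10}$$

Next we show that $I(j-1,0)\le18g^2M$. For $j=2$ this follows from (3) and (9). For $j\ge3$, let $t$ be the least index in $\{2,\dots,j-2\}$ with $A_{j-1}\succ_{A_t}A_1$. If there is none, put $t=j-1$.

If $t=2$, then $X(0,t-1)\le2g^2M$ by (9). If $t\ge3$, the relation fails at index $t-1$, so (7) gives
$$I(1,t-1)\le X(t-1,j-1)+Q(t-1,j-1)\le(g+g^2)M.$$
The arc $(1,t-1)$ is good, so $X(1,t-1)\le\frac g{1-g}I(1,t-1)\le2g^2M$. Then (5), with middle block $A_1$, gives $X(0,t-1)\le(2+2+4)g^2M$.

In both cases, (5) with middle block $A_{t-1}$ gives $X(0,t)\le(8+2+4)g^2M=14g^2M$. If $t=j-1$, the desired bound follows from (3). Otherwise (8) gives
$$I(j-1,0)\le X(0,1)+Q(0,1)+X(0,t)+Q(0,t)\le18g^2M.$$

Finally, (5) with middle block $A_{j-1}$, together with (10), gives
$$X(0,j)\le24g^2M\le72g^2W(0,j)=gW(0,j).$$
So $(0,j)$ is good. This contradiction proves the claim.

*Duality.* Collect the values of $I,X,Q$ in a vector $v$. Write (3)–(8) and the symmetry of $Q$ as $\mathbf Av\le0$. Let $\mathbf Gv$ list the values $I+X-72^2Q$ over all ordered pairs. By the claim, the system $v\ge0$, $\mathbf Av\le0$, $\mathbf Gv\ge\mathbf 1$ is infeasible.

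Farkas' lemma gives $y\ge0$ and a probability vector $q$ with $q^{\mathsf T}\mathbf G\le y^{\mathsf T}\mathbf A$. We find them by solving a linear program of polynomial size. The vector $v$ of any labeling then satisfies $q^{\mathsf T}\mathbf Gv\le0$, and (3) completes the proof. □

### 4.3 A Random Tree

> **Algorithm 2** Randomized linkage
>
> **Input:** A comparison system on $S$.
>
> **Step 1** Start with singleton blocks.
>
> **Step 2** While at least two blocks remain, compute $q$ as in Lemma 15. Choose $(A,Y)$ with probability proportional to $q(A,Y)/m(A,Y)$, and merge $A$ and $Y$.
>
> **Output:** The tree of merges.

**Proposition 16.** *If $\mathcal C$ is consistent outside $B$, the output $T$ of Algorithm 2 satisfies $\mathbb E\operatorname{err}(T,\mathcal C)=O(|B|)$.*

*Proof.* A merge that is harmful for $C$ has $I_C(A,Y)+I_C(Y,A)\ge1/4$, because its inside block is not dense. Apply Lemma 15 to each open cluster at each step, conditioned on the past. By the choice of merge probabilities,
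$$\mathbb EH\le4\cdot72^2\;\mathbb E\sum_{\text{merges}}m(A,Y)\sum_CQ_C(A,Y).$$

If $Q_C(A,Y)>0$, then one block is inside for $C$ and the other is inside or corrupt. The first block is outside for every other cluster, so at most one $C$ contributes. Its contribution is at most $(b(A)-b(Y))^2/\delta^2$.

The sum of $|Y|b(Y)^2$ over the current blocks starts at $|B|$ and stays nonnegative. A merge decreases it by
$$\frac{|A||Y|}{|A|+|Y|}\,(b(A)-b(Y))^2\ \ge\ \tfrac12\,m(A,Y)\,(b(A)-b(Y))^2.$$
Hence $\mathbb EH\le8\cdot72^2|B|/\delta^2$, and Lemma 12 applies. □

### 4.4 One Tree for All Clusterings

There may be too many consistent clusterings for a union bound. We instead use the random trees to construct a dissimilarity on which a deterministic rule succeeds.

A symmetric function $d^*$ *separates $\mathcal C$ outside $B$* if every cluster has a threshold $t_C$ such that $d^*\le t_C$ on distinct points of $C$ and $d^*>t_C$ on $C\times O$. The *link* of blocks $A,Y$ is the least $t$ such that $d^*\le t$ on at least three quarters of $A\times Y$. *Upper-quartile linkage* starts from singletons and repeatedly merges two blocks of least link.

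**Lemma 17.** *If $d^*$ separates $\mathcal C$ outside $B$, then upper-quartile linkage produces a tree $T$ with $\operatorname{err}(T,\mathcal C)\le25600|B|$.*

*Proof.* While $C$ is open, two of its pure blocks have link at most $t_C$, since $(1-\delta)^2>3/4$.

Let $A$ be inside and $Y$ outside. Let $u>2/3$ and $v\le2/3$ be the fractions of $A\setminus B$ and $Y\setminus B$ that lie in $C$. The fraction of pairs in $A\times Y$ with one point in $C$ and the other in $O$ is at least
$$(1-\delta)^2\big(u(1-v)+(1-u)v\big)\ge(1-\delta)^2\,\frac{2-u}3>\frac14.$$
So the link of $A$ and $Y$ exceeds $t_C$. No merge is harmful, and Lemma 12 applies. □

*Proof of Theorem 10.* Run Algorithm 2 independently $N$ times, where $N$ is the least odd integer exceeding $18\ln(10n^2)$. For a tree $T$, let $s_T(x,y)$ be the size of the smallest node containing $x$ and $y$. Let $d^*(x,y)$ be the median of $s_T(x,y)$ over the $N$ runs. We output the tree that upper-quartile linkage builds from $d^*$.

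Below, $T$ denotes a random output of Algorithm 2. With probability at least $9/10$, the following implications hold for all pairs and all $t$:
$$\Pr[s_T(x,y)\le t]\ge\tfrac23\ \Rightarrow\ d^*(x,y)\le t,\qquad \Pr[s_T(x,y)>t]\ge\tfrac23\ \Rightarrow\ d^*(x,y)>t. \tag{11}$$
Indeed, for each pair only one extreme threshold matters in each implication, and by Hoeffding's inequality it fails with probability at most $e^{-N/18}$. We assume (11), which does not refer to any clustering.

Let $\mathcal C=\{C_i\}$ be consistent outside $B$; here the $C_i$ include their outliers. For each $T$, choose disjoint sets $v_i$ that attain $\operatorname{err}(T,\mathcal C)$. Put $e_i=\mathbb E|C_i\triangle v_i|$ and $t_i=|C_i|+9e_i$. By Proposition 16,
$$\sum_ie_i\le2\,\mathbb E\operatorname{err}(T,\mathcal C)=O(|B|).$$
Markov's inequality gives $\Pr[|v_i|>t_i]\le1/9$.

If $0<|v_i|\le t_i$, let $u_i$ be the largest node of size at most $t_i$ that contains $v_i$. Otherwise let $u_i=\emptyset$. Then $|u_i\setminus C_i|\le9e_i+|C_i\setminus v_i|$, so $\mathbb E|u_i\setminus C_i|\le10e_i$.

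Let $B^*$ contain, for every $i$, the points $x\in C_i$ with $\Pr[x\notin v_i]>1/9$ and the points $y\notin C_i$ with $\Pr[y\in u_i]>1/9$. Then $|B^*|\le99\sum_ie_i=O(|B|)$.

Take $x,x'\in C_i\setminus B^*$ and $y\notin C_i\cup B^*$.

- With probability at least $2/3$, we have $x,x'\in v_i$ and $|v_i|\le t_i$. In that case $s_T(x,x')\le t_i$.
- With probability at least $2/3$, we have $x\in v_i$, $|v_i|\le t_i$, and $y\notin u_i$. In that case $s_T(x,y)>t_i$.

By (11), $d^*$ separates $\mathcal C$ outside $B^*$. Lemma 17 completes the proof. □

**Proposition 18.** *The bound in Theorem 10 cannot be reduced below $|B|/4$, and Corollary 11 fails without heredity.*

*Proof.* Split $S$ into sets $G_1,\dots,G_4$ of size $m$. Consider the clusterings $\{G_1\cup G_2,\,G_3\cup G_4\}$ and $\{G_1\cup G_4,\,G_2\cup G_3\}$. Suppose a tree makes fewer than $m/2$ errors on each. The nodes matched to $G_1\cup G_2$ and $G_1\cup G_4$ then intersect, so one contains the other. The larger node contains more than $m/2$ points outside its own cluster, a contradiction.

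For the first claim, let $G_1$ and $G_3$ be strictly separated and put $B=G_2\cup G_4$.

For the second, let the $G_i$ be consecutive arcs of a cycle graph. Let the only member of $\mathcal P(S')$ be the partition into connected components of the subgraph induced on $S'$. Each $S'$ has an exact tree. Each of the two clusterings has the property after deleting two points, yet every tree makes at least $n/8$ errors on one of them. □

## 5 Discussion and Open Questions

For $k$-median approximation stability, the harm that outliers do to the inliers grows only logarithmically with their number, provided we may output a short list and use additional clusters. For hereditary properties that admit a hierarchy and can be tested on triples, one efficient algorithm limits the total harm to a constant per outlier.

**Open Questions:** The constant $K$ given by our proof is between $10^{16}$ and $10^{17}$, and Algorithm 2 solves a linear program for every merge. Is there a fast or deterministic algorithm with a small constant? For Section 3, it remains to determine the shortest list that attains the optimal order of error, and to find the corresponding rates for $k$-means.
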